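# OPTIMAL ESTIMATION OF ALL ROTATION INVARIANT COVARIANCE MATRIX DISTANCES FROM FEW SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tiomoko and Couillet estimate distances between two $p\times p$ covariance matrices from fewer than $p$ samples by replacing the distance with the trace of a polynomial. We prove that traces of noncommutative polynomials suffice for optimal estimation of every rotation invariant distance. For well-conditioned matrices, which need not commute, we construct one estimate $(\tilde C_1,\tilde C_2)$ by fitting such traces. For all $n\le cp$, and simultaneously for every rotation invariant function $D$, the value $D(\tilde C_1,\tilde C_2)$ computed from $Kn$ samples has at most twice the Gaussian minimax error at $n$ samples. The constants $c,K$ do not depend on $D$, $n$ or $p$, and no regularity of $D$ is assumed. We also prove that traces of short products of the sample covariance matrices are asymptotically sufficient. As applications, we characterize the distances that can be estimated from $o(p)$ samples and exhibit one that cannot.

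***Index Terms*—** Random Matrix Theory, Covariance Distance, Minimax Estimation, Sufficiency, Loop Equations

## 1. INTRODUCTION

The Fisher, Bhattacharyya and Wasserstein distances between covariance matrices, like the Kullback–Leibler and Rényi divergences, are unchanged when both matrices undergo the same rotation. Random matrix methods estimate them consistently when the sample sizes are proportional to the dimension $p$ and exceed it [2]. To go below $p$ samples, Tiomoko and Couillet [1] approximate the distance by the trace of a polynomial in $C_1C_2$ or $C_1^{-1}C_2$. They suggest that other approximating families may perform better, and they leave open the case where the sample covariance to be inverted is singular. Behind both points lies a general question: which distances can be estimated from few samples, how accurately, and can any method beat polynomials?

Existing results concern particular functionals or a single unknown matrix. Kong and Valiant [3] recover one spectrum from $o(p)$ samples by matching moments. Trace functionals of one matrix are studied in [4, 5]. Sharp rates are known for the Wasserstein distance to a known Gaussian law [6] and for linear functionals in regression [7]. Theories covering whole classes of symmetric properties exist for discrete distributions [8, 9], and moment matching lower bounds exist for the spectrum of one quantum state (see [10] and its references). In these last two settings the parameter, up to symmetry, is a list of numbers. Two covariance matrices also have a relative position, with about $p^2/2$ degrees of freedom.

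This article answers the general question for any fixed number of well-conditioned matrices and all sample sizes up to a small multiple of $p$.

- Theorem 1 determines the minimax error of every invariant function, up to constant factors in the sample size and a factor 2 in the error. One plug-in estimator attains all these bounds at once.
- Theorem 2 shows that, up to rotation, the data reveal nothing about the population matrices beyond noisy traces of their products.
- Theorem 3 shows that the data can be replaced by traces of short products of the sample covariances, with no increase in the sample size.

The main tool is an expansion of the rotation averaged likelihood, obtained from loop (Schwinger–Dyson) equations. Such equations give large $p$ expansions of group integrals at small coupling [11, 12]. The idea of solving them by contraction in a weighted space, with a truncation at finite dimension, is borrowed from lattice gauge theory [13, 14]. Here the coupling is not small. The small parameter is the ratio of sample size to dimension, and the log-likelihood must be controlled to within $o(1)$.

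Section 2 sets up the model. Section 3 states and proves the theorems, and Section 4 applies them.

## 2. PRELIMINARIES

### 2.1. Models and Assumption

Fix an integer $k\ge1$ and a number $\kappa>1$. Distances correspond to $k=2$.

**Assumption 1 (Bounded Spectra).** *The tuple $\mathbf C=(C_1,\dots,C_k)$ belongs to the set $\mathcal M_p$ of tuples of real symmetric $p\times p$ matrices with $\kappa^{-1}I\preceq C_a\preceq I$.*

Up to scale, this is the spectral assumption of [1]. For each $a$ we observe $n_a$ vectors $C_a^{1/2}z$, which form the columns of $X_a$. All entries of the vectors $z$ are i.i.d., and they are standard Gaussian unless otherwise stated. We set
$$N=\sum_an_a,\qquad X=[X_1,\dots,X_k],\qquad \hat C_a=X_aX_a^{\mathsf T}/n_a .$$
The letters $K,c$ denote positive constants that depend only on $k,\kappa$ and may change from line to line. For non-Gaussian data they may also depend on the fourth moment. The operator norm is $\|\cdot\|$.

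A function $D:\mathcal M_p\to\mathbb R$ is *invariant* if $D(UC_1U^{\mathsf T},\dots,UC_kU^{\mathsf T})=D(\mathbf C)$ for every orthogonal $U$. Its minimax error for Gaussian samples of sizes $n_a=n$ is
$$\varepsilon_n(D)=\inf\Big\{\varepsilon:\ \exists\,\hat D,\ \ \inf_{\mathbf C\in\mathcal M_p}\mathbb P_{\mathbf C}\big(|\hat D(X)-D(\mathbf C)|\le\varepsilon\big)\ge\tfrac23\Big\}.$$

For a word $w=a_1\cdots a_\ell$ in the letters $1,\dots,k$, write $|w|=\ell$, $C_w=C_{a_1}\cdots C_{a_\ell}$ and $\tau_w=\frac1p\operatorname{tr}C_w$. The reversed word is $w^*$. Define
$$\Delta_\rho(\mathbf C,\mathbf C')=\sup_w\rho^{|w|}\,|\operatorname{tr}C_w-\operatorname{tr}C'_w|,$$
$$\Omega_D(\rho)=\sup\{|D(\mathbf C)-D(\mathbf C')|:\ \mathbf C,\mathbf C'\in\mathcal M_p,\ \Delta_\rho(\mathbf C,\mathbf C')\le1\}.$$
The traces in $\Delta_\rho$ are not normalized. The nonincreasing function $\Omega_D$ is a modulus of continuity in the spirit of [17].

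### 2.2. Previous Results

We use three known facts. The first two follow from standard concentration inequalities and a net argument [15].

**(F1)** Let $Z\in\mathbb R^{p\times N}$ be standard Gaussian, with $N\le p$. Let $A\in\mathbb R^{p\times p}$ and $Y\in\mathbb R^{p\times N}$ be deterministic, with $\|A\|\le1$ and $\|Y\|\le\sqrt p$. Then $\|Z^{\mathsf T}AZ-\operatorname{tr}(A)I\|$ and $\|Y^{\mathsf T}Z\|$ have $L^N$ norm at most $K\sqrt{pN}$.

**(F2)** A 1-Lipschitz function of a standard Gaussian vector, or of a uniform vector on the sphere of radius $\sqrt m$ in $\mathbb R^m$, is sub-Gaussian about its mean with an absolute constant.

**(F3)** (Mingo and Speicher [16].) Attach a $p\times p$ matrix $A_e$ with $\|A_e\|\le1$ to each edge $e=(x,y)$ of a finite multigraph without bridges. Then $|\sum_i\prod_e(A_e)_{i(x)i(y)}|\le p^{\#\text{components}}$, where $i$ ranges over all labelings of the vertices by $1,\dots,p$.

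Let $n_a=n$. For $w=a_1\cdots a_\ell$ with $\ell\le n$, let $\hat t_w$ be the average of $\operatorname{tr}(x_1x_1^{\mathsf T}\cdots x_\ell x_\ell^{\mathsf T})$ over all choices of distinct observations, with $x_s$ taken from sample $a_s$. This is a multi-sample form of the cycle statistic of [3]. We prove its variance bound because we need a constant that is only exponential in $\ell$.

**Lemma 1.** *Let the entries of $z$ have mean zero, variance one and finite fourth moment. If $|w|\le n\le p$, then $\mathbb E\hat t_w=\operatorname{tr}C_w$ and $\operatorname{Var}\hat t_w\le(Kp/n)^{|w|}$.*

*Proof.* Write $xx^{\mathsf T}=C_a+C_a^{1/2}BC_a^{1/2}$ with $B=zz^{\mathsf T}-I$. Then $\hat t_w-\operatorname{tr}C_w$ is a sum of centered terms, one for each nonempty set of positions. For a set of size $s$, the term is an average of $\operatorname{tr}(A_1B_1\cdots A_sB_s)$ over at least $(n/e)^s$ choices of observations, where the $A_i$ are deterministic and $\|A_i\|\le1$. Two choices are uncorrelated unless they use the same observations. The second moment is therefore at most
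$$(e/n)^s\sum_{\pi\in\mathfrak S_s}\Big|\mathbb E\operatorname{tr}\Big(\prod_iA_iB_i\Big)\operatorname{tr}\Big(\prod_iA_iB_{\pi(i)}\Big)\Big|.$$
Expand the expectation with
$$\mathbb EB_{\alpha\beta}B_{\gamma\eta}=\delta_{\alpha\gamma}\delta_{\beta\eta}+\delta_{\alpha\eta}\delta_{\beta\gamma}+(\mathbb Ez_1^4-3)1_{\alpha=\beta=\gamma=\eta}.$$
Each resulting graph has even degrees, hence no bridges, so (F3) applies. Replacing the third term by the first cannot decrease the number of components. The sum over $\pi$ is thus at most $K^sP_s(p)$, where $P_s(p)$ sums $p^{\#\text{components}}$ over $\pi$ and over the choices among the first two terms.

Each component contains an edge from both traces, so $P_s$ has degree at most $s$. Its coefficients are nonnegative, so $P_s(p)\le(p/s)^sP_s(s)$. By Wick's formula, $P_s(s)\le\mathbb E(\operatorname{tr}W^s)^2\le(Ks)^s$, where $W$ is an $s\times s$ GOE matrix with unit off-diagonal variance. Each term therefore has second moment at most $(Kp/n)^s$, and there are fewer than $2^{|w|}$ terms. □

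### 2.3. On the need for a new argument when $k\ge2$

Lemma 1 shows that $\operatorname{tr}C_w$ can be learned to within $(Kp/n)^{|w|/2}$. The difficulty is to prove that nothing else can be learned. For commuting matrices, the rows of $X$ are independent in a common eigenbasis. Noncommuting matrices have no such basis. Moreover, two pairs with nearly equal traces can remain far apart under every rotation (Section 4.3), so one cannot be treated as a small perturbation of the other. We will instead compare the linear equations satisfied by their likelihoods.

## 3. MAIN RESULTS

### 3.1. Proposed estimation

Let $n_a=n\le p$ and $\rho_n=K_*^{-1}\sqrt{n/p}$, with $K_*$ a large constant. Choose a measurable minimizer
$$\tilde{\mathbf C}_n\in\operatorname*{arg\,min}_{\mathbf B\in\mathcal M_p}\ \max_{1\le|w|\le n}\rho_n^{|w|}\,|\hat t_w-\operatorname{tr}B_w| .$$
This estimate does not depend on the distance of interest.

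**Theorem 1 (Universal optimality).** *There are $c>0$ and an integer $K$ such that, for $1\le n\le cp$ and every invariant $D$,*
$$\tfrac12\,\Omega_D\big(K\sqrt{n/p}\big)\ \le\ \varepsilon_n(D)\ \le\ \Omega_D\big(K^{-1}\sqrt{n/p}\big).\tag{1}$$
*Moreover, for every $\mathbf C\in\mathcal M_p$, with probability at least $0.9$,*
$$|D(\tilde{\mathbf C}_{Kn})-D(\mathbf C)|\le2\,\varepsilon_n(D)\quad\text{for all invariant }D\text{ simultaneously.}\tag{2}$$
*Statement (2) also holds when $\tilde{\mathbf C}_{Kn}$ is computed from non-Gaussian data as in Lemma 1.*

If $D$ is 1-Lipschitz in operator norm, the sample covariances, projected on $\mathcal M_p$, reach accuracy $\varepsilon\le1$ with $Kp/\varepsilon^2$ samples. For such $D$ and fixed $\varepsilon$, the sample complexity is therefore either of order $p$ or governed by Theorem 1.

### 3.2. Information carried by the samples

Let $\bar P_{\mathbf C}$ be the law of $UX$, where $U$ is an independent Haar orthogonal matrix. The next two theorems allow unequal sample sizes.

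**Theorem 2 (Only traces are visible).** *If $N\le cp$, then for all $\mathbf C,\mathbf C'\in\mathcal M_p$,*
$$\mathrm{TV}(\bar P_{\mathbf C},\bar P_{\mathbf C'})\le K\Delta_{K\sqrt{N/p}}(\mathbf C,\mathbf C')+Ke^{-c\sqrt N}.$$

**Theorem 3 (Polynomial statistics are sufficient).** *Let $N\le cp$, $L\ge1$ and $T_L=(\operatorname{tr}\hat C_w)_{|w|\le L}$. There is a Markov kernel, not depending on $\mathbf C$, that produces from $T_L$ a matrix $X^*$ with*
$$\sup_{\mathbf C\in\mathcal M_p}\mathrm{TV}\big(\mathrm{Law}(X^*),\bar P_{\mathbf C}\big)\le Kp\,(KN/p)^{(L+1)/2}+Ke^{-c\sqrt N}.$$

Any estimator of an invariant function can be run on $X^*$, and its worst-case failure probability increases by at most this amount. The bound vanishes as $N\to\infty$ with $L=\lceil3\log p/\log(p/(KN))\rceil$. The number of traces needed is thus bounded if $N\le p^{1-\epsilon}$, and is at most $p^{\epsilon}$ if $N/p$ is a small enough constant. For fixed $L$, the condition $N\ll p^{1-2/(L+1)}$ matches the scales found for the white Wishart matrix in [18, 19].

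In Sections 3.3 and 3.4 we assume $2\le N\le cp$ and write $\sigma=\sqrt{N/p}$.

### 3.3. Conditional estimates and loop equations

Let $G=X^{\mathsf T}X/p$. Let $a(i)$ be the sample containing the column $x_i$, and let $E_a$ be the $N\times N$ diagonal projector on the columns of sample $a$. Thus $\mathbb EG=\sum_a\tau_aE_a$. If $\phi$ is the density of $X$, then $\bar P_{\mathbf C}$ has density $g(G)=\int\phi(UX)\,dU$. For every $G\succ0$, the conditional law $\mathbb P_G$ of $X$ given $G$ is the uniform measure on the orbit $\{X^{\mathsf T}X=pG\}$, reweighted by $\phi$.

Let $\tilde X$ be an independent, unconditioned copy of $X$, and let $\Xi$ have columns $C_{a(i)}^{-1}(x_i+\imath\tilde x_i)$. For a polynomial $r$ in a matrix variable $u=[u_1,\dots,u_N]$ of size $p\times N$, put
$$\psi_r(X)=\mathbb E_{\tilde X}\,r(\Xi),\qquad \Lambda_G(r)=\mathbb E_G\,\psi_r(X).$$
The $\psi_r$ are Hermite polynomials, with generating function $\psi_{\exp\langle y,\cdot\rangle}(X)=\phi(X-y)/\phi(X)$. Write $\partial_i=\nabla_{u_i}$ and $\mathsf x_i=C_{a(i)}u_i+\partial_i$. Differentiating in $y$ gives
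$$\psi_{u_ir}\,\phi=-\nabla_{x_i}(\psi_r\phi),\qquad x_i\psi_r=\psi_{\mathsf x_ir}.\tag{3}$$

Define the $N\times N$ matrices $M_w=u^{\mathsf T}C_wu/p$ and $M=u^{\mathsf T}u/p$. Note that $M_w^{\mathsf T}=M_{w^*}$. We have $X^{\mathsf T}\nabla_Xg=2G\nabla_Gg$, and by (3) the $(i,j)$ entry of the left side is $-g\,\Lambda_G(\mathsf x_i\cdot u_j)$. Hence $F_{\mathbf C}(G)=\log g(G)+\frac p2\log\det G$ satisfies
$$\nabla F_{\mathbf C}(G)=-\frac p2\,G^{-1}\sum_aE_a\Lambda_G(M_a).\tag{4}$$

We first show that the matrices $M_w(\Xi)$ are small under $\mathbb P_G$, for every $G$ near its mean.

**Lemma 2.** *There are constants $K_0,c_0$ such that, if $\sigma\le h\le c_0$ and $\|G-\sum_a\tau_aE_a\|\le2h$, then $(\mathbb E_G\|M_w(\Xi)\|^N)^{1/N}\le K_0h$ for every word $w$.*

*Proof.* Block $(a,b)$ of $pM_w(\Xi)$ is $(X_a+\imath\tilde X_a)^{\mathsf T}A(X_b+\imath\tilde X_b)$, where $A=C_a^{-1}C_wC_b^{-1}$ has norm at most $\kappa^2$. Since $\|X\|^2\le2p$, (F1) reduces the problem to bounding
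$$Y=X_a^{\mathsf T}AX_b-\delta_{ab}\operatorname{tr}(AC_a)I .$$
We claim that, for unit vectors $y,y'$ and $t\ge0$,
$$\mathbb P_G\big(|y^{\mathsf T}Yy'|>Kph+pt\big)\le Ke^{Kph^2-cpt^2}.\tag{5}$$
A union bound over $1/4$-nets costs a factor $9^{2N}\le e^{Kph^2}$. Integrating the tail then proves the lemma.

Multiplying $X_a$ on the right by an orthogonal matrix preserves $\phi$ and the hypothesis on $G$. So we may assume that $x=X_ay$ is a column of $X$. Condition on the other columns. Then
$$y^{\mathsf T}Yy'=\mu\,(x^{\mathsf T}Ax-\operatorname{tr}AC_a)+z^{\mathsf T}x$$
for fixed $\mu,z$ with $|\mu|\le1$ and $|z|\le K\sqrt p$.

Let $V$ be the orthogonal complement of the other columns, of dimension $p'=p-N+1$. Write $x=x_0+\xi$ with $x_0\perp V$ and $\xi\in V$. The matrix $G$ fixes $x_0$ and $r_0=|\xi|$, and the hypothesis gives
$$|x_0|\le K\sqrt p\,h,\qquad |r_0^2-\operatorname{tr}C_a|\le Kph .$$
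On its sphere, $\xi$ has density proportional to $\exp(-\frac12\xi^{\mathsf T}\Sigma^{-1}\xi-\beta^{\mathsf T}\xi)$. Here $\Sigma^{-1}$ is the compression of $C_a^{-1}$ to $V$, and $|\beta|\le K\sqrt p\,h$. Extended by zero, $\Sigma$ is the covariance of $\mathcal N(0,C_a)$ conditioned on $N-1$ linear forms. So $C_a-\Sigma$ has norm at most 1 and rank less than $N\le ph$.

We compare $\xi$ with $\xi_*=r_0\gamma/|\gamma|$, where $\gamma\sim\mathcal N(0,\Sigma)$. This vector is centered and has density proportional to $(\xi^{\mathsf T}\Sigma^{-1}\xi)^{-p'/2}$. It is a $K$-Lipschitz image of a uniform vector on the sphere of radius $\sqrt{p'}$. If $\|B\|\le K$, then
$$|\mathbb E\,\xi_*^{\mathsf T}B\xi_*-\operatorname{tr}B\Sigma|\le K\,\mathbb E\big|r_0^2-|\gamma|^2\big|\le Kph .$$
So (F2) gives
$$\mathbb P\big(|\xi_*^{\mathsf T}B\xi_*-\operatorname{tr}B\Sigma+z^{\mathsf T}\xi_*|>Kph+pt\big)\le2e^{-cpt^2}.\tag{6}$$

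The density of $\xi$ relative to the law of $\xi_*$ is proportional to $e^{\chi-\beta^{\mathsf T}\xi}$, where
$$\chi=\tfrac{p'}2(\log s-s+1),\qquad s=\xi^{\mathsf T}\Sigma^{-1}\xi/p'\in[c,K].$$
We have $-Kp(s-1)^2\le\chi\le0$. By (6) with $B=\Sigma^{-1}$ and $z=0$, the mean of $\chi(\xi_*)$ is at least $-Kph^2$. By Jensen's inequality the normalizing constant is at least $e^{-Kph^2}$. Also $\mathbb Ee^{-2\beta^{\mathsf T}\xi_*}\le e^{Kph^2}$ by (F2). The relative density thus has $L^2$ norm at most $e^{Kph^2}$.

Apply the Cauchy–Schwarz inequality to (6) with $B=\mu A$. Replacing $(\xi,\Sigma)$ by $(x,C_a)$ changes the quantity by at most $Kph$, and (5) follows. □

For $a=a(i)$ and $b=a(j)$, define the following operators on polynomials:
$$\mathcal A^w_{ij}=\sum_{a'}(ME_{a'}M_{a'w}-M_{a'}E_{a'}M_w)_{ij}+\frac1p(M_w-M_{w^*})_{ij}+\frac1p\sum_l\big[M_{il}\,(C_wu_j)\cdot\partial_l-(M_w)_{lj}\,u_i\cdot\partial_l\big],$$
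$$\mathcal B_{ij}=\frac1p\big[(C_au_i)\cdot\partial_j+(C_bu_j)\cdot\partial_i+\partial_i\cdot\partial_j\big].$$

**Lemma 3 (Loop equations).** *For every $G\succ0$, every word $w$ and every polynomial $r$,*
$$\Lambda_G\big((M_w)_{ij}r\big)=\Lambda_G\Big(\mathcal A^w_{ij}r+\frac{\tau_w}{\tau_{ab}}\big[G_{ij}-\tau_a\delta_{ij}-\mathcal B_{ij}-\mathcal A^{ab}_{ij}\big]r\Big).\tag{7}$$

*Proof.* The derivative of $\psi_r\phi$ along an infinitesimal rotation has mean zero on each orbit. By (3), this says that $\Lambda_G(J_{\alpha\beta}r)=\Lambda_G(J_{\beta\alpha}r)$, where $J_{\alpha\beta}=\sum_lu_{\alpha l}\mathsf x_{\beta l}$. Apply this to $r_{\alpha\beta}=p^{-2}u_{\alpha i}(C_wu_j)_\beta\,r$ and sum over $\alpha,\beta$. The product rule gives
$$\sum J_{\alpha\beta}r_{\alpha\beta}=\Big[\sum_{a'}ME_{a'}M_{a'w}+\frac{M_w}p+\tau_wM\Big]_{ij}r+\frac1p\sum_lM_{il}(C_wu_j)\cdot\partial_lr,$$
$$\sum J_{\beta\alpha}r_{\alpha\beta}=\Big[\sum_{a'}M_{a'}E_{a'}M_w+M_w+\frac{M_{w^*}}p\Big]_{ij}r+\frac1p\sum_l(M_w)_{lj}\,u_i\cdot\partial_lr .$$
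Hence
$$\Lambda_G\big((M_w)_{ij}r\big)=\tau_w\Lambda_G(M_{ij}r)+\Lambda_G(\mathcal A^w_{ij}r).\tag{8}$$
Next, $x_i\cdot x_j=pG_{ij}$ is constant on the orbit. By (3),
$$G_{ij}\Lambda_G(r)=\tfrac1p\Lambda_G(\mathsf x_i\cdot\mathsf x_j\,r)=\Lambda_G\big([(M_{ab})_{ij}+\tau_a\delta_{ij}+\mathcal B_{ij}]r\big).$$
Insert (8) for the word $ab$ and solve for $\Lambda_G(M_{ij}r)$, using $\tau_{ab}\ge\kappa^{-2}$. Substituting in (8) gives (7). □

### 3.4. Expansion of the likelihood

Fix $\Gamma=\sum_a\lambda_aE_a$ with $\lambda_a\in[\kappa^{-1},1]$, and write $H=G-\Gamma$.

A *diagram* is a formal product of traces of strings in the symbols $E_a$, $H$ and $M_w$. The occurrences of symbols $M_w$, including $M$, are its *factors*. Its *degree* is the number of factors, and its *order* is the number of symbols $H$.

Let $R\ge8K_0$ be a constant to be chosen, let $h\le R^{-2}$, and put
$$\rho=R^2h,\qquad \theta_w=Rh\,\rho^{-(|w|-2)_+}.$$
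A diagram $m$ of order $\nu$ receives the weight
$$\omega(m)=\omega_0(m)\,h^\nu\prod_{\text{factors}}\theta_w,\qquad\omega_0(m)=\prod_{\text{traces}}\frac N{(\ell+1)^2},$$
where $\ell$ is the number of factors in the trace. For a formal series, set $\|\sum_m b_mm\|_h=\sum_m|b_m|\omega(m)$. A series of degree zero and finite norm defines a function of $H$ on $\|H\|\le h$.

**Proposition 1.** *There are constants $R,h_0$ and series $\Phi_{\mathbf C}$ of degree zero, with all terms of order at least one and with coefficients independent of $h$, such that the following holds. If $\sigma\le h\le h_0$ and $\max_a|\tau_a-\lambda_a|\le h$, then:*

*(i) $\|\Phi_{\mathbf C}\|_h\le KpNh^2$.*

*(ii) For every symmetric $H$ with $\|H\|\le h$,*
$$|F_{\mathbf C}(\Gamma+H)-F_{\mathbf C}(\Gamma)-\Phi_{\mathbf C}(H)|\le KpNh^2\,2^{-\sqrt N}.$$

*(iii) If $\mathbf C'$ satisfies the same hypothesis, then $\|\Phi_{\mathbf C}-\Phi_{\mathbf C'}\|_h\le KN\Delta_{R^2h}(\mathbf C,\mathbf C')$.*

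*Proof.* Take $h_0=\min\{c_0,R^{-2},(2k\kappa)^{-1}\}$ and $d_0=\lfloor\sqrt N\rfloor$. Let $\mathcal V$ be the Banach space of series of finite norm whose diagrams have degree at most $d_0+1\le N$. Lemma 2, Hölder's inequality and $(\ell+1)^2\le4^\ell$ show that, for $\|H\|\le h$, a diagram of degree $d$ and order $\nu$ satisfies
$$|\Lambda_G(m)|\le2^{-d}\,(\|H\|/h)^\nu\,\omega(m).\tag{9}$$
In particular $\Lambda_G$ is continuous on $\mathcal V$.

*Step 1: the recursion.* If $1\le d\le d_0$, call the first factor $M_w$ of $m$ the *pivot*. Write $m=\sum_{ij}(M_w)_{ij}r_{ij}$ and apply (7). The derivatives act on the other factors through
$$y\cdot\partial_l(M_v)_{st}=\tfrac1p\big(\delta_{ls}\,y^{\mathsf T}C_vu_t+\delta_{lt}\,u_s^{\mathsf T}C_vy\big),\qquad\partial_i\cdot\partial_j(M_v)_{st}=\tau_v(\delta_{is}\delta_{jt}+\delta_{it}\delta_{js}).$$
Every resulting term removes the pivot and at most two other factors, and then joins the freed matrix indices in pairs through new strings. Since $M_v^{\mathsf T}=M_{v^*}$, each term is again a diagram. The conditions $a(i)=a$ and $a(j)=b$ only insert symbols $E_a,E_b$.

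Fix a way of writing these diagrams and call their linear combination $\mathcal Rm$. Then $\Lambda_G(m)=\Lambda_G(\mathcal Rm)$. Set $\mathcal Rm=0$ in degrees $0$ and $d_0+1$. The operator $\mathcal R$ depends on neither $G$ nor $h$, and **it depends on $\mathbf C$ only through the traces $\tau_w$.**

Table 1 lists all terms. Once the removed factors are chosen, each row contains at most $K$ terms. The operator $\mathcal A^w$ gives rows 1–3 with $z=w$. The square bracket of (7) gives rows 1–3 with $z=ab$, and rows 4–8.

| Row | Removed | Inserted | Coefficient | Weight ratio | Total |
|---|---|---|---|---|---|
| 1 | $M_w$ | $(M,M_{a'z})$ or $(M_{a'},M_z)$ | $1$ | $R^{-1}$ | $R^{-1}$ |
| 2 | $M_w$ | $M_z$ or $M_{z^*}$ | $1/p$ | $1$ | $R^{-4}$ |
| 3 | $M_w,M_v$ | $(M,M_{z^*v})$, $(M,M_{vz})$ or $(M_z,M_v)$ | $1/p$ | $\rho^{-2}$ | $R^{-4}$ |
| 4 | $M_w$ | $H$ | $1$ | $R^{-1}$ | $R^{-1}$ |
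| 5 | $M_w$ | none | $\lambda_a-\tau_a$ | $(Rh)^{-1}$ | $R^{-1}$ |
| 6 | $M_w,M_v$ | $M_{a'v}$ or $M_{va'}$ | $1/p$ | $(Rh\rho)^{-1}$ | $R^{-3}$ |
| 7 | $M_w,M_v$ | none | $\tau_v/p$ | $(Rh)^{-2}$ | $R^{-2}$ |
| 8 | $M_w,M_v,M_{v'}$ | one factor, of word length $\lvert v\rvert+\lvert v'\rvert$ | $1/p^2$ | $(Rh\rho)^{-2}$ | $R^{-6}$ |

**Table 1.** Terms of $\mathcal Rm$, omitting signs and symbols $E_a$. The weight ratio bounds the factor by which $h^\nu\prod\theta$ changes. If $s$ factors are removed, the total bounds $N^{s-1}\times|\text{coefficient}|\times\text{weight ratio}$.

The weight ratios follow from $\theta_{a'z}\le\theta_z/\rho$ and $Rh\,\theta_{zv}\le\rho^{-2}\theta_z\theta_v$. The totals follow from $1/p\le N/p\le h^2\le R^{-4}$. The terms of the square bracket also carry the coefficient $\tau_w/\tau_{ab}$, of modulus at most $\kappa^2$. Their weight ratio has a spare factor $\theta_{ab}/\theta_w=\rho^{(|w|-2)_+}\le1$, which the table does not use. Row 7 has a further spare factor $\rho^{(|v|-2)_+}$.

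*Step 2: summing over the removed factors.* A *switch* of two factors pairs their four indices in one of the three possible ways, each new link being counted as one factor. We claim that the switches $m'$ involving a given factor satisfy
$$\sum_{m'}\omega_0(m')\le6N\omega_0(m).\tag{10}$$
A switch preserves the lengths of the traces, merges two traces, or splits one. Merging lengths $\ell$ and $\ell'$ multiplies $\omega_0$ by
$$\frac{(\ell+1)^2(\ell'+1)^2}{N(\ell+\ell'+1)^2}\le\frac{d^2}N\le1 .$$
So the switches that do not split contribute at most $3d\le3N$ to the ratio in (10). A trace of length $\ell$ has one splitting switch for each ordered decomposition $\ell=\ell_1+\ell_2$ with $\ell_1,\ell_2\ge1$. These contribute
$$N\sum\frac{(\ell+1)^2}{(\ell_1+1)^2(\ell_2+1)^2}\le N\sum\Big(\frac1{\ell_1+1}+\frac1{\ell_2+1}\Big)^2\le3N .$$
This proves (10).

Rows 3, 6 and 7 consist of one switch with the pivot. Row 8 consists of such a switch followed by a switch of one of the new links with the third factor. In the actual terms a link holds zero, one or two factors, which changes $\omega_0$ by a factor at most 4 per link. Hence the sum of $\omega_0(m')/\omega_0(m)$ over a row is at most $KN^{s-1}$.

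The last column of Table 1 now gives $\|\mathcal R\|\le K/R$ on $\mathcal V$, with $K$ independent of $R$. Fix $R$ so that $\|\mathcal R\|\le1/2$.

*Step 3: dependence on $\mathbf C$.* Let $\eta=\Delta_\rho(\mathbf C,\mathbf C')$, and let $\mathcal R'$ be the operator for $\mathbf C'$. Every word satisfies
$$\rho^{(|w|-2)_+}|\tau_w-\tau'_w|\le\eta/(p\rho^2).$$
The only coefficients that depend on $\mathbf C$ are $\tau_w/\tau_{ab}$, the coefficient $\tau_v$ in row 7, and $\lambda_a-\tau_a$ in row 5. After multiplication by the spare factors, the first two vary by at most $K\eta/(p\rho^2)$. The third contributes at most $K|\tau_a-\tau_a'|/(Rh)\le K\eta/(ph^2)$. Summing as in Step 2 gives
$$\|\mathcal R-\mathcal R'\|\le K\eta/(ph^2).\tag{11}$$

*Step 4: integration.* Let $\Pi_d$ be the projection on degree $d$. Since $\Lambda_G\circ(I-\mathcal R)=\Lambda_G\circ(\Pi_0+\Pi_{d_0+1})$, we have
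$$\Lambda_G=\Lambda_G\circ(\Pi_0+\Pi_{d_0+1})(I-\mathcal R)^{-1}.\tag{12}$$
Expanding the inverse in a Neumann series, regard
$$f_0=-\frac p2\sum_a\operatorname{tr}\big(H(\Gamma+H)^{-1}E_aM_a\big)$$
as an element of $\mathcal V$. It does not depend on $\mathbf C$, and $\|f_0\|_h\le KpNh^2$. All its terms have positive order, and $\mathcal R$ never lowers the order. Define $\Phi_{\mathbf C}$ from $\Pi_0\sum_{q\ge0}\mathcal R^qf_0$ by dividing each term by its order. The coefficients do not depend on $h$, and (i) holds.

By (4), $t\frac d{dt}F_{\mathbf C}(\Gamma+tH)=\Lambda_{\Gamma+tH}(f_0)$. Apply (12) and integrate against $dt/t$ over $(0,1]$. The part of degree zero gives $\Phi_{\mathbf C}(H)$. By (9), the remainder is at most $2^{-d_0}\|f_0\|_h$. This proves (ii).

Finally, (iii) follows from (11) and the identity
$$(I-\mathcal R)^{-1}-(I-\mathcal R')^{-1}=(I-\mathcal R)^{-1}(\mathcal R-\mathcal R')(I-\mathcal R')^{-1}.\qquad\square$$

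### 3.5. Proofs of the theorems

Theorems 2 and 3 are trivial for bounded $N$, so we keep the assumption $N\ge2$. Take $\Gamma=\sum_a\tau_aE_a$. By (F1), there is $h_1=K_1\sigma$, with $K_1\ge1$, such that for every tuple in $\mathcal M_p$,
$$\mathbb P(\|G-\mathbb EG\|>h_1/4)\le e^{-N}.\tag{13}$$
Choose $c$ so that $2h_1\le h_0$, and let $\mathcal S=\{X:\|G-\Gamma\|\le h_1\}$.

**Lemma 4.** *Let $\Psi$ be a series of degree zero whose terms have order greater than $L\ge0$. Let $h\ge2h_1$ and $\delta=N^{-1}\|\Psi\|_h(2h_1/h)^{L+1}$. Suppose that $\mathcal S'\subset\mathcal S$ has $\bar P_{\mathbf C}$-probability at least $1-e^{-N}$, and that a probability measure $Q$ satisfies*
$$dQ/d\bar P_{\mathbf C}\propto1_{\mathcal S'}\,e^{\Psi(H)+\zeta(X)},\qquad|\zeta|\le\delta' .$$
*Then $\mathrm{TV}(Q,\bar P_{\mathbf C})\le K(\delta+\delta'+e^{-N})$.*

*Proof.* We may assume $\delta,\delta'\le1$. On the convex set $\|H\|\le h_1$, a diagram of order $\nu$ with $q$ traces is Lipschitz in Frobenius norm with constant $\nu N^{q-1/2}h_1^{\nu-1}$. Its weight is $N^qh^\nu$. Since $\nu\le2^\nu$, the function $\Psi$ has Lipschitz constant at most $\delta\sqrt N/h_1$ on this set.

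On $\mathcal S$, the map $X\mapsto G$ is $3p^{-1/2}$-Lipschitz. So $\Psi$ is a $3\delta$-Lipschitz function of $X\in\mathcal S$. Extend it by the formula $\inf_{X'\in\mathcal S}\{\Psi(X')+3\delta\|X-X'\|_F\}$. The extension is rotation invariant, so it has the same law under $\bar P_{\mathbf C}$ as under the Gaussian law of $X$. By (F2),
$$\mathbb E\big|1_{\mathcal S'}e^{\Psi-\mathbb E\Psi+\zeta}-1\big|\le K(\delta+\delta')+e^{-N}.$$
Normalizing the density at most doubles this bound. □

*Proof of Theorem 2.* Let $h=2h_1$ and $\eta=\Delta_{R^2h}(\mathbf C,\mathbf C')$. We may assume $\eta\le1$. Then $|\tau_a-\tau'_a|\le1/(pR^2h)\le h_1/4$, so by (13) both laws give $\mathcal S$ probability at least $1-e^{-N}$.

Let $Q$ be $\bar P_{\mathbf C'}$ conditioned on $\mathcal S$. By Proposition 1(ii) and (iii), Lemma 4 applies with $\Psi=\Phi_{\mathbf C'}-\Phi_{\mathbf C}$, $L=0$, $\delta\le K\eta$ and $\delta'=KN^22^{-\sqrt N}$. □

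*Proof of Theorem 3.* Split $\Phi_{\mathbf C}=\Phi^{\le L}+\Phi^{>L}$ according to order. For $w=a_1\cdots a_\ell$,
$$\operatorname{tr}(E_{a_1}G\cdots E_{a_\ell}G)=\operatorname{tr}(\hat C_w)\prod_s(n_{a_s}/p).$$
Hence $\Phi^{\le L}(G-\Gamma)$ depends on the data only through $T_L$. So does $\hat\Gamma=\sum_a\frac1p\operatorname{tr}(\hat C_a)E_a$, which satisfies $\|\hat\Gamma-\Gamma\|\le\|G-\Gamma\|$.

Let $Q_{\mathbf C}$ be the law on $\mathbb R^{p\times N}$ with density proportional to
$$\Big[1_{\|G-\hat\Gamma\|\le h_1/2}\,(\det G)^{-p/2}\Big]\cdot\Big[1_{\|\hat\Gamma-\Gamma\|\le h_1/2}\,e^{\Phi^{\le L}(G-\Gamma)}\Big].$$
The set where both indicators equal one lies in $\mathcal S$ and contains $\{\|G-\Gamma\|\le h_1/4\}$. Use Proposition 1(ii) with $h=h_1$ and Proposition 1(i) with $h=h_0$. Lemma 4, with $\Psi=-\Phi^{>L}$ and $h=h_0$, then gives
$$\mathrm{TV}(Q_{\mathbf C},\bar P_{\mathbf C})\le Kp(K\sigma)^{L+1}+Ke^{-c\sqrt N}.$$

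The first bracket in the density does not depend on $\mathbf C$, and the second is a function of $\mathbf C$ and $T_L$. By the factorization criterion, the laws $Q_{\mathbf C}$ have a common conditional distribution given $T_L$. Use it as the kernel. Since $T_L$ has the same law for $X$ and $UX$, the error is at most $2\,\mathrm{TV}(Q_{\mathbf C},\bar P_{\mathbf C})$. □

*Proof of Theorem 1.* Let $n\le p$. By Lemma 1 and Chebyshev's inequality, the probability that $\rho_n^{|w|}|\hat t_w-\operatorname{tr}C_w|>1/2$ for some $|w|\le n$ is at most $4\sum_{\ell\ge1}(kK/K_*^2)^\ell$. This is at most $0.1$ for large $K_*$. Longer words contribute at most $2p\rho_n^{n+1}\le2nK_*^{-n-1}\le1$ to $\Delta_{\rho_n}$. So, with probability at least $0.9$,
$$\Delta_{\rho_n}(\tilde{\mathbf C}_n,\mathbf C)\le1 .\tag{14}$$
This gives the upper bound in (1).

For the lower bound, apply Theorem 2 with $n_0n$ observations per sample, where the constant $n_0$ makes the exponential term at most $1/8$. Note that $\Delta_\rho\le(\rho/\rho')\Delta_{\rho'}$ when $\rho\le\rho'$. So, for a large constant $K'$, the condition $\Delta_{K'\sqrt{n/p}}(\mathbf C,\mathbf C')\le1$ implies $\mathrm{TV}(\bar P_{\mathbf C},\bar P_{\mathbf C'})\le1/4$. The same holds after discarding all but $n$ observations per sample.

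Suppose that an estimator has error at most $\varepsilon<\frac12|D(\mathbf C)-D(\mathbf C')|$ with probability at least $2/3$ throughout $\mathcal M_p$. Averaging over rotations, the event $|\hat D-D(\mathbf C)|\le\varepsilon$ has probability at least $2/3$ under $\bar P_{\mathbf C}$ and at most $1/3$ under $\bar P_{\mathbf C'}$. This contradicts the bound $1/4$ and proves (1).

Finally, choose $K$ so that $\rho_{Kn}\ge K'\sqrt{n/p}$, and $c$ so that $Kn\le p$. On the event (14) for the sample size $Kn$, every invariant $D$ has error at most $\Omega_D(K'\sqrt{n/p})\le2\varepsilon_n(D)$. The proof of (14) used only Lemma 1, so it covers non-Gaussian data. □

## 4. APPLICATIONS

### 4.1. The distances that can be estimated

**Corollary 1.** *For invariant functions $D_p$ on $\mathcal M_p$, the following are equivalent as $p\to\infty$:*

*(a) $\varepsilon_{\lceil\gamma p\rceil}(D_p)\to0$ for every $\gamma>0$;*

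*(b) $\varepsilon_n(D_p)\to0$ for some sequence $n=o(p)$;*

*(c) $\Omega_{D_p}(\rho)\to0$ for every $\rho>0$.*

*Proof.* The lower bound in (1), with $\gamma$ small, shows that (a) implies (c). Under (c), a diagonal argument gives a sequence $\rho\to0$ along which $\Omega_{D_p}(\rho)\to0$. The upper bound in (1) then gives (b). Discarding observations shows that (b) implies (a). □

Condition (a) is the goal of [1], namely consistency for all limiting ratios $p/n$. Consider $D=\frac1p\sum_if(\lambda_i)$, where $f$ is continuous on $(0,\infty)$ and the $\lambda_i$ are the eigenvalues of $C_1C_2$ or $C_1^{-1}C_2$. Approximate $f$, and then $x\mapsto1/x$, by polynomials on the relevant compact intervals. For every $\delta>0$ this gives constants $K_\delta,L_\delta$ with
$$\Omega_D(\rho)\le2\delta+K_\delta\,\rho^{-L_\delta}/p\qquad(\rho\le1).$$
So these distances can be estimated consistently when $n=p^{1-o(1)}$. This includes the case of singular $\hat C_1$ raised in [1].

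### 4.2. The exact limiting error

Call an invariant function defined in all dimensions *additive* if $pD(\mathbf C)$ is additive under direct sums. All functionals of [1] are additive. Let
$$\mathcal E_L(D)=\inf_q\ \sup_{p,\ \mathbf C\in\mathcal M_p}\Big|D(\mathbf C)-\frac1p\operatorname{tr}q(\mathbf C)\Big|,$$
where $q$ ranges over real noncommutative polynomials of degree at most $L$.

**Corollary 2.** *Let $D$ be bounded and additive, and let $L\ge2$. If $p^{1-2/L}\ll n\ll p^{1-2/(L+1)}$, then $\varepsilon_n(D)\to\mathcal E_L(D)$.*

*Proof.* By Lemma 1, $\hat t_w/p$ is uniformly consistent for $|w|\le L$. This gives the upper bound.

For the lower bound we use the duality between approximation and moment matching, as in [20]. Let $\mathcal K$ be the convex hull of the points $((\tau_w)_{1\le|w|\le L},D)$ over all dimensions. The function $\varphi(x)=\sup\{y:(x,y)\in\mathcal K-\mathcal K\}$ is bounded and concave on a symmetric convex set, so it has a supergradient $(q_w)$ at zero. The oscillation of $D-\sum_w q_w\tau_w$ is then at most $\varphi(0)$, whence $\varphi(0)\ge2\mathcal E_L(D)$.

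For $\delta>0$, choose two points of $\mathcal K$ with equal moments whose last coordinates differ by at least $2\mathcal E_L(D)-\delta$. Each is a finite convex combination. Direct sums, padded with identity blocks, realize these points in dimension $p$ up to $O(1/p)$. For $\rho=K\sqrt{n/p}$, the two resulting tuples satisfy $\Delta_\rho\le O(\rho)+2p\rho^{L+1}\to0$. Apply (1) and let $\delta\to0$. □

### 4.3. A distance that requires a linear number of samples

For one matrix, every invariant function that is 1-Lipschitz for the norm $p^{-1/2}\|\cdot\|_F$ can be estimated from $o(p)$ samples, because the spectrum can be [3]. This fails for two matrices. For even $p$, let
$$S(C_1,C_2)=\min_\Pi\Big(\frac1p\sum_{a=1}^2\|\Pi C_a(I-\Pi)\|_F^2\Big)^{1/2},$$
where $\Pi$ ranges over orthogonal projectors of rank $p/2$. This measures how far the matrices are from sharing an invariant subspace of half the dimension. It is 1-Lipschitz in each argument, so $S(\hat C_1,\hat C_2)$ has error $O(\sqrt{p/n})$.

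**Corollary 3.** *There are $c,\delta>0$ such that $\varepsilon_n(S)\ge\delta$ for all large even $p$ and all $n\le cp$.*

*Proof.* Let $W_1,W_2$ be independent GOE matrices of size $p$, normalized to have limiting spectrum $[-2,2]$. Let $W'_a=V_a\oplus V_a$, where $V_1,V_2$ are such matrices of size $p/2$. All their norms are at most 3 with probability tending to one.

Let $s_w\le2^{|w|}$ count the noncrossing pairings of equal letters of $w$. By Wick's formula and Euler's formula, $\mathbb E(\operatorname{tr}W_w-ps_w)^2$ is a polynomial in $1/p$ with nonnegative coefficients. For $p\ge|w|$ it is therefore at most its value in dimension $|w|$, which is at most $K^{|w|}$. Use Chebyshev's inequality for $|w|\le p/2$ and the norm bound for longer words. With probability at least $0.9$,
$$|\operatorname{tr}W_w-\operatorname{tr}W'_w|\le K^{|w|}\quad\text{for all }w .$$

Clearly $S(W'_1,W'_2)=0$. We bound $S(W_1,W_2)$ from below by a volume argument going back to von Neumann [21]. For fixed $\Pi$, the squared objective is distributed as $p^{-2}\chi^2_{p^2/2}$. So the objective is at most $10t$ with probability at most $(Kt)^{p^2/2}$. The projectors of rank $p/2$ have a $t$-net in operator norm of size at most $(K/t)^{p^2/4}$ [22]. When $\|W_a\|\le3$, passing to the net changes the objective by at most $9t$. For a small constant $t$, the union bound gives $S(W_1,W_2)>t$ with probability tending to one.

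Fix a realization with all these properties. Put $C_a=\frac{1+\kappa^{-1}}2I+\frac{1-\kappa^{-1}}6W_a$, and define $C'_a$ from $W'_a$ in the same way. Both pairs lie in $\mathcal M_p$, and $\Delta_\rho(\mathbf C,\mathbf C')\le1$ for a constant $\rho>0$. Their values of $S$ differ by a constant. Apply (1). □

The same obstruction occurs for a true metric. With $d_F=p^{-1/2}\|C_1-C_2\|_F\le1$, take $D=\sqrt{d_F}+S/2$. The triangle inequality follows from the Lipschitz property of $S$ and from $\sqrt{x+y}+x/2\le\sqrt x+\sqrt y$ for $0\le x\le y\le1$. On the two pairs above, $d_F^2$ differs by $O(1/p)$. So $D$ also requires a number of samples proportional to $p$.

## 5. CONCLUDING REMARKS

For well-conditioned matrices and at most $cp$ samples, the polynomial approach of [1] is optimal for every invariant distance once all mixed products are allowed. Regularization, random projections and other approximating families can save at most a constant factor in the sample size and a factor 2 in the error.

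The results have three limits. The constants depend on $k$ and $\kappa$, and the proof does not locate the largest admissible ratio $N/p$. Theorem 1 is stated for equal sample sizes, and very unbalanced samples would require a different weight for each letter in $\Delta_\rho$. Finally, the fit defining $\tilde{\mathbf C}_n$ is nonconvex, and no polynomial time algorithm for it is claimed.
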